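# Learning Under a Speed Limit: The Price of Slowly Changing Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Aviv, Hakimi, Schuster and Levy made stochastic convex minimization robust to delays by keeping the query points slow. Their query moves by $O(1/t)$ in round $t$, and the $O(1/\sqrt T)$ rate is retained. We show that this principle does not extend to convex-concave games. Every algorithm with such queries has duality gap $\Omega(T^{-1/3})$, even if the game is bilinear, the noise is additive Gaussian and there are no delays. More generally, we determine the optimal gap at every speed, up to universal constants, as a function of the smoothness, the noise and the average delay. In particular, no anytime online to batch conversion with polynomial weights attains the statistical rate in games.

## 1 Introduction

In asynchronous training, a gradient reaches the server after the model has moved on. When the objective is smooth, the resulting error is at most proportional to the distance that the model has travelled in the meantime. It is therefore natural to look for methods whose query points move as little as possible.

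Aviv et al. (2021) showed that in convex minimization this costs nothing. Following Cutkosky (2019) and Kavis et al. (2019), they query the gradient at a running average of the iterates of an online learner. On a domain of diameter $D$, their queries satisfy

$$\|x_t-x_{t-1}\|\le \frac{2D}{t},\qquad \|x_t-x_{t-\tau}\|\le \frac{8\tau D}{t}.\tag{1}$$

For an $L$-smooth objective, noise variance $\sigma^2$ and average delay $\mu$, their bound on the expected excess loss after $T$ rounds is at most

$$O\left(\frac{LD^2(1+\mu)}{T}+\frac{\sigma D}{\sqrt T}\right).\tag{2}$$

They close by suggesting that the scheme should be useful in other settings.

Convex-concave games are the first candidate. They arise as soon as constraints are handled by multipliers instead of projections. They are solved by the same online learners, the standard online to batch conversion applies to them, and the rate (2) is attainable for the duality gap. We ask whether (1) and (2) can still hold together. The answer is no, and we find the exact trade-off.

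**Contributions:**

- We prove that every randomized algorithm whose query moves by at most $bD/t$ in round $t$, where $b\ge1$, has worst-case gap of order at least
$$\mathcal R(b):=\frac{LD^2(1+\mu)}{T}+\frac{\sigma D}{\sqrt T}+D\left(\frac{LD\sigma^2}{b^2T}\right)^{1/3}.\tag{3}$$
The hard games are bilinear and the noise is isotropic Gaussian. The same bound holds if we restrict only the total path length, or only the displacement at the lag of the delay.
- We deduce two limits of the approach of Aviv et al. in games. Running averages with polynomial weights cannot beat $T^{-1/3}$, whatever the online learner. An analysis that charges for staleness through a bound like (1) can certify the statistical rate only for delays up to $T^{1/4}$, compared with $\sqrt T$ in minimization.
- We show that, for general noise of bounded variance, the cube-root term persists when only one of the two players is slow.
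- We give an algorithm that attains $O(\mathcal R(b))$ for every $b\ge1$. Thus (3) is tight, with no logarithmic gap.

The lower bound rests on a feedback loop. A new direction of the game becomes visible only after the query has moved along the previous one, and a small move produces a weak signal. The upper bound shows that an anchored extragradient method tracks a slow noiseless trajectory.

### 1.1 Related Work

Agarwal and Duchi (2011) showed that smooth stochastic minimization tolerates delays of order $T^{1/4}$. Arjevani et al. (2020) and Stich and Karimireddy (2020) raised this to $\sqrt T$. Aviv et al. (2021) and Cohen et al. (2021) replaced the maximal delay by the average delay. Waiting for fresh mini-batches yields accelerated rates (Woodworth et al., 2018; Attia et al., 2024), and our algorithm uses this device. Slow queries remain in use for data-dependent delays (Dahan et al., 2026).

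For games without delays, Juditsky et al. (2011) obtained the rate $LD^2/T+\sigma D/\sqrt T$. Lower bounds for bilinear games appear in Ouyang and Xu (2021), and our hard game is a chain of the same classical type. Censor and Shehu (2026) determined the rate $\Theta(\tau LD^2/T)$ for monotone operators with exact responses and fixed delay $\tau$. The first two terms of (3) are therefore expected. To our knowledge, the third term and the matching upper bound are new.

Path lengths of particular minimization methods were studied by Gupta et al. (2021) and Ryu (2026). Wang et al. (2021) studied regret under a movement budget, where changing losses force the learner to move. Fiegel et al. (2026) showed that last-iterate convergence limits exploration in uncoupled games with bandit feedback. In our problem the game is fixed, the players share all information, and the queries need not be accurate.

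Several of our tools have precedents. Bounding the overlap with a hidden vector by the information gathered about it follows Simchowitz et al. (2018); see also Celentano et al. (2020). The exponential weights are in the spirit of Lieb and Robinson (1972). The one-player bound adapts the randomly masked chains of Arjevani et al. (2023). The algorithm combines extragradient (Korpelevich, 1976) with anchoring (Halpern, 1967; Yoon and Ryu, 2021). Its tracking lemma is a constrained, stochastic counterpart of the merging-path property of Yoon and Ryu (2022).

Section 2 describes the model. Section 3 states the lower bounds and their consequences, and Section 4 presents the matching algorithm. Complete proofs are in the appendices.

## 2 Problem Formulation

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\phi(x,y),$$
where $\phi$ is differentiable and convex-concave, and $\mathcal X,\mathcal Y\subset\mathbb R^d$ are compact and convex. Write $z=(x,y)$, $\mathcal K=\mathcal X\times\mathcal Y$ and $F=(\nabla_x\phi,-\nabla_y\phi)$. The operator $F$ is monotone.

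We use the delayed oracle of Aviv et al. (2021). In round $t$ the algorithm chooses $z_t\in\mathcal K$ and receives
$$g_t=F(z_{t-\tau_t})+\xi_t .$$
After $T$ rounds it outputs a point $\hat z=(\hat x,\hat y)\in\mathcal K$, whose error is
$$\mathrm{Gap}(\hat z)=\max_{y\in\mathcal Y}\phi(\hat x,y)-\min_{x\in\mathcal X}\phi(x,\hat y).$$

We assume the following, with $L,\sigma,D>0$.

1. *Smoothness.* $F$ is $L$-Lipschitz on $\mathcal K$.
2. *Bounded variance.* Given the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.
3. *Compact domain.* $\mathcal K$ has diameter at most $D$.
4. *Delays.* The integers $\tau_t\in[0,t-1]$ are fixed in advance, and $\sum_{t\le T}\tau_t\le\mu T$ for a given $\mu\in[0,T]$.

An algorithm is any randomized measurable rule. It may know all of these parameters, and it is told $\tau_t$ along with $g_t$.

**Preliminaries**

**Definition 1** (Slow queries). Let $b\ge1$, and put $z_t=z_1$ for $t\le0$. We consider three properties of a run.

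- **(S)** *Speed:* $\|z_t-z_{t-1}\|\le bD/t$ for all $t\in[T]$.
- **(D)** *Drift at lag $\ell$:* $\|z_t-z_{t-\ell}\|\le 2b\ell D/t$ for all $t\in[T]$.
- **(P)** *Path length:* $\sum_{t\le T}\|z_t-z_{t-1}\|\le bD$.

Property (S) implies (D) at every lag. This follows from the diameter bound when $t\le2\ell$, and from the triangle inequality otherwise. None of the properties restricts the output $\hat z$.

**Notations.** Norms are Euclidean, $[T]=\{1,\dots,T\}$, $\alpha_{1:t}=\sum_{i\le t}\alpha_i$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The letters $c,C$ denote positive universal constants. We set
$$\Lambda=\left(\frac{L^2b^2D^2T}{\sigma^2}\right)^{1/3},$$
so that the last term of (3) equals $LD^2/\Lambda$.

## 3 Lower Bounds for Slowly Changing Queries

Section 3.1 gives the main lower bound and applies it to the anytime scheme. Section 3.2 treats the case in which only one player is slow.

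### 3.1 Bilinear Games with Gaussian Noise

**Theorem 2.** *Let $b\ge1$, $\delta\in(0,1)$, $\tau=\lfloor\mu\rfloor$ and $\tau_t=\min\{t-1,\tau\}$. Let $d$ be sufficiently large, and let the noise be i.i.d. $\mathcal N(0,\frac{\sigma^2}{2d}\mathrm{Id}_{2d})$. For every algorithm there is a bilinear game, with linear terms, that satisfies Assumptions 1–4 and has the following property. With probability at least $1-\delta$, if the run satisfies (S), or (P), or (D) at lag $\max\{1,\tau\}$, then*
$$\mathrm{Gap}(\hat z)\ge c\,\mathcal R(b).$$

Thus the statistical rate requires $b\ge c\,(LD\sqrt T/\sigma)^{1/2}$, whereas $b=2$ suffices for minimization. In the next two corollaries we take $L=D=\sigma=1$.

**Corollary 3.** *Suppose that there are no delays and that the queries are running averages $z_t=\sum_{i\le t}\alpha_iw_i/\alpha_{1:t}$ of points $w_i\in\mathcal K$ chosen in any way. If $\alpha_t=t^p$ for a fixed $p\ge0$, the worst-case expected gap is $\Omega(T^{-1/3})$. For any fixed positive weights, a worst-case expected gap of $O(T^{-1/2})$ requires $\alpha_{1:T}/\alpha_1\ge\exp(\Omega(T^{1/4}))$.*

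*Proof.* We have $\|z_t-z_{t-1}\|\le\alpha_t/\alpha_{1:t}$. In the first case (S) holds with $b=p+1$. In general (P) holds with $b=\max\{1,\ln(\alpha_{1:T}/\alpha_1)\}$. Apply Theorem 2. ∎

One could try to let the queries move faster and accept a larger penalty for staleness. Aviv et al. bound this penalty by $LD\sum_t\alpha_t\|z_t-z_{t-\tau}\|/\alpha_{1:T}$ with $\alpha_t=t$. Under (D), their estimate is of order $bLD^2\tau/T$.

**Corollary 4.** *Under a constant delay $\tau\ge1$, suppose that an algorithm satisfies (D) at lag $\tau$ and has worst-case expected gap $\epsilon$. Then*
$$\epsilon+b\tau/T\ \ge\ c\,\tau^{2/5}T^{-3/5}.$$
*In particular, the left side can be $O(T^{-1/2})$ only if $\tau=O(T^{1/4})$.*

*Proof.* Theorem 2 gives $\epsilon\ge c(b^2T)^{-1/3}$. Moreover, $\epsilon+b\tau/T\ge\epsilon^{3/5}(b\tau/T)^{2/5}$. ∎

*Proof sketch of Theorem 2.* The game couples hidden directions $e_1,\dots,e_k$ in a chain. With $s_i(z)=\langle e_i,z\rangle$, the coefficient of $e_i$ in $F(z)$ is $\frac L4(s_{i-1}-s_{i+1})$. An output that misses $e_k$ has gap of order $LD^2/k$.

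Let $I_i$ be the signal-to-noise ratio accumulated so far about $e_i$. In high dimension, a move of length $m$ changes $s_i$ by at most about $m\sqrt{I_i}$. In turn, $I_i$ grows by about $L^2(s_{i-1}-s_{i+1})^2/\sigma^2$ per round. For any $h>0$, the potential
$$\max_i 2^i\max\{|s_i|,\,h\sqrt{I_i}\}$$
therefore grows by a factor of at most $\exp(O(m/h+L^2h^2/\sigma^2))$ per round.

Under (P), the choice $h=bD/\Lambda$ makes the total growth $e^{O(\Lambda)}$. Under (D), a decreasing sequence of values of $h$ does the same. Hence only $O(1+\Lambda)$ directions can be found. See Appendix B. ∎

### 3.2 One Slow Player

In a Lagrangian formulation one might average only the model $x$ and leave the multipliers $y$ free. Under Assumption 2 the cube-root term remains. The next result also needs only polynomial dimension, whereas our proof of Theorem 2 uses a dimension exponential in the length of the chain.

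**Theorem 5.** *Let $b\ge1$ and suppose that there are no delays. For every algorithm there are a bilinear game in dimension $d=O(T(1+\Lambda)^5)$ and an oracle driven by i.i.d. samples, satisfying Assumptions 1–3, with the following property. With probability at least $3/4$,*
$$\sum_{t\le T}\|x_t-x_{t-1}\|\le bD\quad\Longrightarrow\quad \mathrm{Gap}(\hat z)\ge\frac{LD^2}{432(1+\Lambda)}.$$

*Proof sketch.* The oracle reveals $e_{j+1}$ with probability of order $L^2s_j^2/\sigma^2$, and rescales it to remain unbiased. Every other direction belongs to $x$. To pass such a direction, the algorithm must either move $x$ by about $h$ or encounter an event of probability $O(L^2h^2/\sigma^2)$. It thus passes $O(bD/h+TL^2h^2/\sigma^2)$ of them. See Appendix C. ∎

## 4 An Optimal Method Under a Speed Limit

In this section we show that Theorem 2 is tight for all smooth convex-concave games. Translate the domain so that $0\in\mathcal K$.

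> **Algorithm 1: Anchored Extragradient with Slow Queries**
>
> **Input:** iterations $n$, batch size $B$, step size $\eta$, speed $b$. Set $z_1=p_0=0$.
>
> **Procedure** Visit$(q)$: Move the query straight towards $q$, by $bD/t$ in round $t$ or by the remaining distance if that is smaller. Let $t'$ be the first round of this call in which the query is $q$. Stay at $q$ until $B$ responses with $t-\tau_t\ge t'$ have arrived. Return their mean and discard all other responses.
>
> **for** $i=1,\dots,n$ **do**
>
> - $M_i\leftarrow$ Visit$(p_{i-1})$, and $w_i\leftarrow\Pi_{\mathcal K}\big(\tfrac{i}{i+2}(p_{i-1}-\eta M_i)\big)$
> - $G_i\leftarrow$ Visit$(w_i)$, and $p_i\leftarrow\Pi_{\mathcal K}\big(\tfrac{i}{i+2}(p_{i-1}-\eta G_i)\big)$
>
> Keep the query fixed in any remaining rounds.
>
> **return** $\hat z=\sum_i i\,w_i/\sum_i i$, or $0$ if the $T$ rounds ran out first.

**Theorem 6.** *Suppose that Assumptions 1–4 hold, $b\ge1$ and $T\ge C(1+\mu)$. Algorithm 1 always satisfies (S). With the parameters given in Appendix D, with probability at least $3/4$,*
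$$\mathrm{Gap}(\hat z)\le C\,\mathcal R(b).$$
*If $b\ge C\sqrt{\ln T}$, then (P) holds on the same event.*

Theorems 2 and 6 show that $\mathcal R(b)$ is the minimax gap at confidence $3/4$ under (S). The same is true under (P) when $b\ge C\sqrt{\ln T}$, since the algorithm can stop moving once its budget is spent. For large $b$ we recover (2). So games do tolerate delays of order $\sqrt T$, and the threshold in Corollary 4 is a limit of the slow-query argument.

*Proof sketch.* The usual analysis of extragradient bounds the sum of the squared steps. Over $n$ iterations this only gives a path length of $D\sqrt n$, which is too long. We compare the iterates instead with the noiseless implicit trajectory
$$r_i=\Pi_{\mathcal K}\big(\tfrac{i}{i+2}(r_{i-1}-\eta F(r_i))\big),$$
which satisfies $\sum_i i\|r_i-r_{i-1}\|^2\le6D^2$. The terms that are linear in the motion of this comparator cancel exactly.

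As a result, noise adds only about $\sigma/(L\sqrt B)$ to each step. With $B\approx T/n$ the total is $\sigma n^{3/2}/(L\sqrt T)$, which is at most $bD$ exactly when $n\le\Lambda$. The gap is $O(LD^2/n+\sigma D/\sqrt T)$. ∎

## 5 Discussion

Slow queries cost nothing in convex minimization. In games they cost exactly the last term of (3), and this term dominates the statistical error for large $T$ at any fixed speed $b$.

Algorithm 1 serves to certify tightness. Unlike the method of Aviv et al., it observes the delays and knows the problem parameters, and we have not optimized its constants. We do not know whether a fully adaptive method, or one that queries running averages, can attain (3).

Our lower bounds allow one evaluation per sample, as in Aviv et al. They do not cover oracles that evaluate the same sample at two points. It also remains open whether Theorem 2 holds in polynomial dimension.

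## Appendix A. The Hard Game

Let $\mathcal X=\mathcal Y$ be the ball of radius $R=D/3$ about the origin in $\mathbb R^d$. Given $u_1,\dots,u_k\in\mathbb R^d$, put $e_i=(0,u_i)$ for odd $i$ and $e_i=(u_i,0)$ for even $i$. Let $s_i(z)=\langle e_i,z\rangle$. We call $(u_i)$ *well conditioned* if its Gram matrix has spectrum in $[1/2,2]$.

For even $k$, set $s_0\equiv a:=R/\sqrt k$ and $s_{k+1}\equiv0$. The hard game and its operator are
$$\phi=\frac L4\sum_{l=1}^{k/2}s_{2l-1}(s_{2l}-s_{2l-2}),\qquad F=\frac L4\sum_{i=1}^k(s_{i-1}-s_{i+1})\,e_i.\tag{4}$$

**Lemma 7.** *If $(u_i)$ is well conditioned, then $F$ is $L$-Lipschitz, and every $z\in\mathcal K$ with $|s_k(z)|\le a/2$ has $\mathrm{Gap}(z)\ge LD^2/(72k)$.*

*Proof.* Let $E$ have columns $e_i$, so that $\|E\|^2\le2$. The Jacobian of $F$ is $\frac L4EJE^\top$, where $J$ is a difference of two shift matrices. Its norm is at most $L$.

The least-norm solution $x^*$ of the $k/2$ equations $\langle u_{2l},x\rangle=a$ has $\|x^*\|^2\le ka^2=R^2$. Moreover, $\phi(x^*,\cdot)\equiv0$. Let $\lambda_l=s_{2l}(z)-s_{2l-2}(z)$. These $k/2$ numbers sum to $s_k(z)-a$, so $\|\lambda\|\ge a/\sqrt{2k}$. Therefore
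$$\mathrm{Gap}(z)\ge\max_{y'}\phi(x,y')=\frac{LR}4\Big\|\sum_l\lambda_lu_{2l-1}\Big\|\ge\frac{LR\|\lambda\|}{4\sqrt2}\ge\frac{LR^2}{8k}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Draw $u_1,\dots,u_k$ independently from $\mathcal N(0,\mathrm{Id}_d/d)$, and write $z_{T+1}=\hat z$. We use two lemmas, proved in Sections B.1 and B.2.

**Lemma 8.** *Let $F(z)=\sum_{i\le k}c_i(z)e_i$, where each $c_i(z)$ is a fixed function of $s_1(z),\dots,s_k(z)$. Define*
$$I_i(t)=\frac2{\sigma^2}\sum_{1\le r<t}c_i(z_{r-\tau_r})^2 .$$
*Fix $\rho\in(0,1)$. If $d$ is large enough in terms of $k,T,\rho,\delta$, then with probability at least $1-\delta/2$,*
$$|\langle e_i,v\rangle|\le\big(\sqrt{I_i(t)}+\rho\big)\|v\|\tag{5}$$
*for all $i\in[k]$, all $t\in[T+1]$ and all $v\in\{z_t\}\cup\{z_t-z_r:r<t\}$.*

Let $\ell=\max\{1,\tau\}$ and $n=\lceil T/\ell\rceil$. For $j=0,\dots,n$, *block $j$* consists of the integers $t\le T$ with $(j-1)\ell<t\le j\ell$. Let $m_j$ be the maximum of $\|z_t-z_{t-\ell}\|$ over block $j$. Note that $m_0=0$.

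**Lemma 9.** *Consider the game (4). Fix $\beta\ge1$ and $h_0\ge\dots\ge h_n>0$, and let $\rho\le\beta^{-k}\min\{1/3,R/(2h_0)\}$. On the event (5),*
$$|s_k(\hat z)|\le\frac{RD\,\Gamma}{\beta^kh_n},\qquad\text{where}\quad \Gamma=\prod_{j=0}^n\Big(1+\frac{m_j}{h_j}\Big)\sqrt{1+\frac{\ell\beta^2L^2h_j^2}{\sigma^2}} .$$

Suppose from now on that (5) holds and that $(u_i)$ is well conditioned. Lemmas 7 and 9 give
$$\beta^k\ge\frac{2\sqrt k\,D\,\Gamma}{h_n}\quad\Longrightarrow\quad\mathrm{Gap}(\hat z)\ge\frac{LD^2}{72k}.\tag{6}$$
We treat the three terms of (3) with separate instances.

**The cube-root term.** Take $\beta=2$ and
$$h_j=\frac{bD}{\Lambda}\Big(\frac{n+1}{j+1}\Big)^{1/3}.$$
We use $\sum_{j=0}^n(j+1)^{-2/3}\le3(n+1)^{1/3}$.

Under (D), and hence under (S), we have $m_1\le D$ and $m_j\le2bD/(j-1)$ for $j\ge2$. Thus $m_j\le6bD/(j+1)$ for all $j$, and $\sum_jm_j/h_j\le18\Lambda$.

Under (P), $m_j$ is at most the length of the path in blocks $j-1$ and $j$. Thus $\sum_jm_j\le2bD$, and $\sum_jm_j/h_j\le2\Lambda$.

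Since $\ell(n+1)\le3T$ and $L^2b^2D^2/\sigma^2=\Lambda^3/T$, we also have
$$\sum_{j=0}^n\frac{2\ell L^2h_j^2}{\sigma^2}\le\frac{6\ell(n+1)\Lambda}{T}\le18\Lambda .$$
In all cases $\Gamma\le e^{36\Lambda}$, and $D/h_n=\Lambda/b\le e^\Lambda$.

Choose $k=2\lceil54\Lambda\rceil+2\ge4$. Then $2^{k/2}\ge2\sqrt k$ and $2^{k/2}\ge e^{37\Lambda}$. By (6), $\mathrm{Gap}(\hat z)\ge cLD^2/(1+\Lambda)$.

**The delay term.** Take $h_j=D$. Since $m_j\le D$, we have $\Gamma\le(\kappa\beta)^{n+1}$ with $\kappa=2\sqrt{1+\ell L^2D^2/\sigma^2}$. Choose an even $k\in\{n+2,n+3\}$ and $\beta=2\sqrt k\,\kappa^{n+1}$. Then (6) applies. As $k\le5T/\ell$ and $\ell\ge(1+\mu)/3$, the gap is at least $cLD^2(1+\mu)/T$.

**The statistical term.** In place of (4), take $k=1$ and $\phi=-\vartheta s_1$ with $\vartheta=\sigma/\sqrt{32T}$. Then $F\equiv\vartheta e_1$ and $I_1(T+1)=1/16$. With $\rho=1/10$, inequality (5) and $\|\hat z\|\le\sqrt2R$ give $|s_1(\hat z)|\le R/2$. Hence
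$$\mathrm{Gap}(\hat z)=\vartheta\big(R\|u_1\|+s_1(\hat z)\big)\ge\vartheta R/5\ge c\,\sigma D/\sqrt T .$$

**Final bound.** Use the construction with the largest lower bound. If $\Lambda\ge1$, that bound is at least $c\mathcal R(b)$. The same holds if $\Lambda<1$, because then
$$\sigma D/\sqrt T=bLD^2\Lambda^{-3/2}\ge LD^2/\Lambda .$$

For large $d$, the family $(u_i)$ is well conditioned with probability at least $1/2$. Conditionally on this event, (5) fails with probability at most $\delta$. So there is a fixed well-conditioned family for which it fails with probability at most $\delta$. ∎

### B.1 Proof of Lemma 8

Fix $i$ and $t$. Condition on the algorithm's random seed and on all $u_l$ with $l\ne i$. Then reveal, in order,
$$s_i(z_1),\ g_1,\ \dots,\ s_i(z_{t-1}),\ g_{t-1}.$$
Let $\mathcal H$ be the resulting $\sigma$-field. Both $I:=I_i(t)$ and $z_1,\dots,z_t$ are $\mathcal H$-measurable.

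We claim that at each stage the conditional law of $u_i$ is $\mathcal N(m,P/\lambda)$ for an orthogonal projector $P$. Initially $P=\mathrm{Id}$ and $\lambda=d$.

- Revealing $s_i(z_r)$ is an exact linear measurement in a known direction. It lowers the rank of $P$ by at most one and leaves $\lambda$ unchanged.
- All coefficients $c_l(z_{r-\tau_r})$ are then known. Revealing $g_r$ is therefore equivalent to observing $c_i(z_{r-\tau_r})u_i+\mathcal N(0,\frac{\sigma^2}{2d}\mathrm{Id}_d)$, together with independent noise. It leaves $P$ unchanged and adds $2d\,c_i(z_{r-\tau_r})^2/\sigma^2$ to $\lambda$.

Thus $u_i=m+w$, where $m$ is $\mathcal H$-measurable and, given $\mathcal H$,
$$w\sim\mathcal N\Big(0,\frac{P}{d(1+I)}\Big),\qquad\operatorname{rank}P\ge d-T .$$

Let $\varepsilon=\rho^2/25$ and $d\ge2T/\varepsilon$. Let $v'\in\mathbb R^d$ be $\mathcal H$-measurable. By Chebyshev's inequality, each of the following fails with probability at most $8/(d\varepsilon^2)$:
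$$\|u_i\|^2\le1+\varepsilon,\qquad\|w\|^2\ge\frac1{1+I}-\varepsilon,\qquad|\langle w,m\rangle|\le\varepsilon\|m\|,\qquad|\langle w,v'\rangle|\le\varepsilon\|v'\| .$$
When they hold,
$$\|m\|^2=\|u_i\|^2-\|w\|^2-2\langle m,w\rangle\le I+2\varepsilon+2\varepsilon\|m\| ,$$
so $\|m\|\le\sqrt I+\sqrt{2\varepsilon}+2\varepsilon$. Consequently,
$$|\langle u_i,v'\rangle|\le(\|m\|+\varepsilon)\|v'\|\le(\sqrt I+\rho)\|v'\| .$$
Take $v'$ to be the $x$-part of $v$ for even $i$ and the $y$-part for odd $i$. A union bound over the at most $k(T+1)^2$ triples $(i,t,v)$ completes the proof. ∎

### B.2 Proof of Lemma 9

Let $S_j$ be the maximum of $\beta^i|s_i(z_t)|$ over $0\le i\le k$ and $t$ in block $j$. Put
$$\gamma=\frac{\ell\beta^2L^2}{\sigma^2},\qquad A_j^2=2\rho^2\beta^{2k}+\gamma\sum_{j'=0}^{j-1}S_{j'}^2 .$$
For $t$ in block $j$, equation (4) gives $\beta^i|c_i(z_t)|\le\frac L4(\beta+\beta^{-1})S_j\le L\beta S_j/2$.

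By the convention in Definition 1, $z_{r-\tau_r}=z_{r-\tau}$. The responses received before round $t$ therefore concern the indices in $[1-\tau,\,t-1-\tau]\subseteq[1-\ell,\,t-\ell]$, each once. If $t$ is in block $j\ge1$, these indices lie in blocks $0,\dots,j-1$. Hence
$$\beta^i\big(\sqrt{I_i(t)}+\rho\big)\le A_j .$$
For $t=T+1$ the same bound holds with $A_{n+1}$. Applying (5) to $z_t-z_{t-\ell}$ and to $\hat z$ gives
$$S_j\le S_{j-1}+A_jm_j\quad(j\ge1),\qquad|s_k(\hat z)|\le\beta^{-k}A_{n+1}D.\tag{7}$$
Applying (5) to $z_1$ gives $S_0\le\max\{a,\rho\beta^kD\}\le R$. So the first inequality in (7) also holds for $j=0$ if we set $S_{-1}=R$.

Put $h_{n+1}=h_n$ and $\Phi_j=\max\{S_{j-1},h_jA_j\}$. By the choice of $\rho$, we have $\Phi_0\le R$. Furthermore,
$$S_j\le\Big(1+\frac{m_j}{h_j}\Big)\Phi_j,\qquad h_{j+1}A_{j+1}\le\sqrt{\Phi_j^2+\gamma h_j^2S_j^2}.$$
Therefore $\Phi_{j+1}\le(1+m_j/h_j)\sqrt{1+\gamma h_j^2}\;\Phi_j$. It follows that $h_nA_{n+1}\le R\Gamma$, and (7) gives the claim. ∎

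## Appendix C. Proof of Theorem 5

Use the game (4) with a uniformly random orthonormal family $u_1,\dots,u_k$. Set
$$k=2\lfloor3\Lambda\rfloor+4,\qquad h=\frac{bD}\Lambda,\qquad\rho=\min\Big\{\frac h2,\frac a2,\frac{\sigma}{3L\sqrt{kT}}\Big\},\qquad d=k+\Big\lceil\frac{16(T+1)kR^2}{\rho^2}\Big\rceil .$$
Since $L^2D^2T/\sigma^2\le\Lambda^3$, we have $d=O(T(1+\Lambda)^5)$.

**The oracle.** With $e_{-1}=e_0=e_{k+1}=0$, we can write $F=\frac L4\sum_{i=0}^ks_i(e_{i+1}-e_{i-1})$. Let $j=j(z)$ be the largest $i\in\{0,\dots,k\}$ with $|s_i(z)|>\rho$. It exists because $s_0=a>\rho$. Define
$$F^{\rm new}=\frac L4s_je_{j+1},\qquad F^{\rm far}=\frac L4\sum_{i>j}s_i(e_{i+1}-e_{i-1}),\qquad F^{\rm old}=F-F^{\rm new}-F^{\rm far}.$$
The vector $F^{\rm old}$ involves only $u_1,\dots,u_j$.

Let $p=\min\{1,L^2s_j^2/(8\sigma^2)\}$ and $p'=1/(16T)$. With independent uniform variables $U_t,U_t'\in[0,1]$, the oracle returns
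$$g_t=F^{\rm old}+\frac{\mathbf 1[U_t\le p]}{p}F^{\rm new}+\frac{\mathbf 1[U'_t\le p']}{p'}F^{\rm far}.$$
This is unbiased. The second term has variance at most $\sigma^2/2$. Since $\|F^{\rm far}\|\le L\rho\sqrt k/2$, so does the third.

**An ideal run.** Define a second run with the same randomness and a counter $J_0=0$. In round $t$, let $j$ be the largest $i\le J_{t-1}$ with $|s_i(z_t)|>\rho$. Return only the first two terms of $g_t$, computed with this $j$. If $j=J_{t-1}<k$ and $U_t\le p$, set $J_t=J_{t-1}+1$. Otherwise set $J_t=J_{t-1}$. Write $z_{T+1}$ for the output.

Until the counter reaches $i$, this run uses only $u_1,\dots,u_{i-1}$. Thus $z_t\mathbf 1[J_{t-1}<i]$ is a function of these vectors, the seed and the coins. Given all of these, $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Chebyshev's inequality and a union bound show that, except with probability $1/16$,
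$$|s_i(z_t)|\le\rho\qquad\text{for all }t\le T+1\text{ and }i>J_{t-1}.\tag{8}$$

Except with probability $1/16$, no round has $U'_t\le p'$. When this and (8) both hold, the real and ideal runs coincide, by induction on $t$.

Call round $t$ *lucky* if $U_t\le L^2h^2/(8\sigma^2)$. The expected number of lucky rounds is at most $\Lambda/8$. Except with probability $1/8$, there are at most $\Lambda$ of them.

**Final bound.** All three events hold with probability at least $3/4$. Assume that they hold and that the path of $x_t$ has length at most $bD$.

Suppose that the counter reaches an even value $j\ge2$ in round $t_0$ and leaves it in round $t$. If $|s_j(z_t)|\le h$, then round $t$ is lucky. Otherwise, (8) gives $|s_j(z_{t_0})|\le h/2$, so $\|x_t-x_{t_0}\|\ge h/2$. The intervals $(t_0,t]$ are disjoint, so the second case occurs at most $2bD/h=2\Lambda$ times.

The counter therefore leaves at most $3\Lambda$ positive even values. Reaching $k$ would require leaving $k/2-1>3\Lambda$ of them. Hence $J_T<k$, and (8) gives $|s_k(\hat z)|\le a/2$. Lemma 7 and $k\le6(1+\Lambda)$ yield the stated gap. Averaging over $(u_i)$ gives a fixed instance. ∎

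## Appendix D. Proof of Theorem 6

For a universal constant $\theta\in(0,1/3360]$ chosen below, assume $T\ge\theta^{-2}(1+\mu)$ and set
$$n=\Big\lceil\theta^2\min\Big\{\frac T{1+\mu},\Lambda\Big\}\Big\rceil,\qquad B=\Big\lceil\frac{\theta T}n\Big\rceil,\qquad\nu=\frac\sigma{\sqrt B},\qquad\eta=\min\Big\{\frac1{4L},\frac D{\nu\sqrt n}\Big\}.$$

For the analysis, continue the run past round $T$ with exact, undelayed responses until it finishes. We will show that this continuation is not needed on the good event. At the start of each call to Visit, the $B$ rounds it will use are determined, because the delays are fixed. Its result is therefore conditionally unbiased, with variance at most $\nu^2$.

The following lemma is proved in Section D.1.

**Lemma 10.** *For any $i_0\ge1$, let*
$$\mathcal E(i_0)=\sum_{i=1}^n\min\{i,i_0\}\big(\|w_i-p_{i-1}\|^2+\|p_i-w_i\|^2\big).$$
*The completed run satisfies*
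$$\mathbb E\,\mathrm{Gap}(\hat z)\le\frac{12LD^2}n+\frac{8D\nu}{\sqrt n},\qquad\mathbb E\,\mathcal E(i_0)\le35\big(D^2+\eta^2\nu^2ni_0\big).$$

The parameters satisfy $n\le2\theta^2T/(1+\mu)$ and $\theta T\le nB\le3\theta T$. We also have
$$\eta^2\nu^2n^2\le D^2+\theta b^2D^2.\tag{9}$$
For $n=1$ this follows from $\eta\le D/\nu$. For $n\ge2$ we have $n\le2\theta^2\Lambda$, and the left side is at most
$$\frac{\sigma^2n^3}{16L^2\theta T}=\frac{b^2D^2n^3}{16\theta\Lambda^3}\le\theta b^2D^2 .$$

**Bounding the gap.** Lemma 10 gives $\mathbb E\,\mathrm{Gap}(\hat z)\le12\theta^{-2}\mathcal R(b)$. Except with probability $1/12$, the gap is at most $144\theta^{-2}\mathcal R(b)$.

**Bounding the path length.** Let $H_n=\sum_{i\le n}1/i$ and $i_0=n/H_n$. Then $\sum_i1/\min\{i,i_0\}\le2H_n$. By Cauchy–Schwarz, the squared path length is at most $4H_n\mathcal E(i_0)$. By Lemma 10 and (9), its expectation is at most $140D^2(H_n+1+\theta b^2)$. If $b^2\ge3360(2+\ln T)$, then (P) holds except with probability $1/12$.

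**Bounding the number of rounds.** Let $q_1,\dots,q_m$, with $m=2n$, be the visited points $p_0,w_1,p_1,\dots,w_n$. Put $d_1=0$ and $d_j=\|q_j-q_{j-1}\|/(bD)$. Then $\sum_jjd_j^2\le3\mathcal E(n)/(bD)^2$. By Lemma 10 and (9), except with probability $1/12$,
$$\sum_jjd_j^2\le Q:=1260\,(2b^{-2}+\theta)\le3780 .$$
On this event, Cauchy–Schwarz gives, for every $i\in[m]$,
$$\sum_{j>i}d_j\le\sqrt{Q\ln(m/i)}\le Q+\tfrac14\ln(m/i).\tag{10}$$

Let $t_j$ be the last round of the $j$-th call, with $t_0=0$. This call reaches $q_j$ in a round $t'$ that satisfies
$$\ln\frac{t'}{t_{j-1}+1}\le\sum_{t=t_{j-1}+1}^{t'-1}\frac1t\le d_j .$$
Let $W_j$ be the number of responses that it discards from round $t'$ on. The $l$-th of these has delay at least $l$, so $\sum_jW_j^2\le2\mu T$. Moreover,
$$t_j+1\le(t_{j-1}+1)e^{d_j}+B+W_j .$$
Unrolling this recursion and using (10), we obtain
$$t_m\le e^Q\sum_{i=1}^m(2B+W_i)\Big(\frac mi\Big)^{1/4}\le e^Q\Big(\frac83mB+2\sqrt{m\mu T}\Big)\le20e^Q\theta T .$$

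**Final bound.** The choice $\theta=e^{-3780}/20$ gives $t_m\le T$ for every $b\ge1$. When $b\ge100$, the choice $\theta=1/3360$ already suffices, since then $Q\le1$. A union bound over the three exceptional events proves the theorem. ∎

### D.1 Proof of Lemma 10

Let $\psi_i(z)=\|z\|^2/i$ and $\Delta_i=w_i-p_{i-1}$. The point $w_i$ minimizes
$$\eta\langle M_i,z\rangle+\psi_i(z)+\tfrac12\|z-p_{i-1}\|^2$$
over $\mathcal K$. The point $p_i$ minimizes the same function with $G_i$ in place of $M_i$. Both functions are $(1+2/i)$-strongly convex.

Compare $w_i$ with $p_i$ in the first problem, and $p_i$ with any $u\in\mathcal K$ in the second. Add the two inequalities and use
$$2\eta\langle G_i-M_i,w_i-p_i\rangle\le\eta^2\|G_i-M_i\|^2+\|w_i-p_i\|^2 .$$
This gives
$$\begin{aligned}2\eta\langle G_i,w_i-u\rangle+2\psi_i(w_i)-2\psi_i(u)\le{}&\|p_{i-1}-u\|^2-\Big(1+\frac2i\Big)\|p_i-u\|^2\\&-\|\Delta_i\|^2+\eta^2\|G_i-M_i\|^2.\end{aligned}\tag{11}$$
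Since projection is nonexpansive and $\eta L\le1/4$, we also have
$$\mathbb E\|p_i-w_i\|^2\le\eta^2\,\mathbb E\|G_i-M_i\|^2\le\tfrac3{16}\mathbb E\|\Delta_i\|^2+6\eta^2\nu^2.\tag{12}$$

**Bounding the gap.** Multiply (11) by $i$ and sum. For every $u\in\mathcal K$,
$$2\eta\sum_ii\langle G_i,w_i-u\rangle\le3nD^2+\sum_ii\big(\eta^2\|G_i-M_i\|^2-\|\Delta_i\|^2\big).$$
The errors $\zeta_i=G_i-F(w_i)$ are martingale differences. Hence $\mathbb E\langle\zeta_i,w_i\rangle=0$ and $\mathbb E\max_u\langle\sum_ii\zeta_i,u\rangle\le D\nu n^{3/2}$.

By convexity and concavity, $\mathrm{Gap}(\hat z)\le\max_u\sum_ii\langle F(w_i),w_i-u\rangle/\sum_ii$. Together with (12), this yields
$$\mathbb E\,\mathrm{Gap}(\hat z)\le\frac{3D^2}{\eta n}+3\eta\nu^2+\frac{2D\nu}{\sqrt n}\le\frac{12LD^2}n+\frac{8D\nu}{\sqrt n}.$$

**A slow comparator.** Let $r_0=0$, and let $r_i$ solve
$$r_i=\Pi_{\mathcal K}\big(\tfrac i{i+2}(r_{i-1}-\eta F(r_i))\big).$$
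The right side is a contraction in $r_i$, so this defines a deterministic sequence. With $v_i=r_i-r_{i-1}$, the optimality condition reads
$$\Big\langle\eta F(r_i)+\frac2ir_i+v_i,\ z-r_i\Big\rangle\ge0\qquad\text{for all }z\in\mathcal K.\tag{13}$$
Apply (13) at $i$ with $z=r_{i+1}$, and at $i+1$ with $z=r_i$. Adding these and using monotonicity gives
$$\Big(1+\frac2{i+1}\Big)\|v_{i+1}\|^2\le\langle v_i,v_{i+1}\rangle+\frac2{i(i+1)}\langle r_i,v_{i+1}\rangle .$$
We have $2\langle v_i,v_{i+1}\rangle\le\|v_i\|^2+\|v_{i+1}\|^2$ and $2\langle r_i,v_{i+1}\rangle\le\|r_{i+1}\|^2-\|r_i\|^2$. Multiplying by $2i(i+1)$ therefore gives
$$\big((i+1)(i+2)+2(i-1)\big)\|v_{i+1}\|^2\le i(i+1)\|v_i\|^2+2\big(\|r_{i+1}\|^2-\|r_i\|^2\big).$$
Sum over $i<n$ and use $v_1=r_1$. We get $\sum_{i=3}^n(i-2)\|v_i\|^2\le D^2$, and so
$$\sum_{i=1}^ni\|v_i\|^2\le6D^2.\tag{14}$$

**Tracking the comparator.** Monotonicity of $F$, convexity of $\psi_i$ and (13) give
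$$\eta\langle F(w_i),w_i-r_i\rangle+\psi_i(w_i)-\psi_i(r_i)\ge-\langle v_i,w_i-r_i\rangle .$$
Let $\varepsilon_i=p_i-r_i$. Then $p_{i-1}-r_i=\varepsilon_{i-1}-v_i$ and $w_i-r_i=\Delta_i+\varepsilon_{i-1}-v_i$. Expanding the squares gives the identity
$$\|p_{i-1}-r_i\|^2-\|\Delta_i\|^2+2\langle v_i,w_i-r_i\rangle=\|\varepsilon_{i-1}\|^2-\|\Delta_i-v_i\|^2 .$$

Take $u=r_i$ in (11) and take expectations. The term containing $\zeta_i$ has mean zero, because $r_i$ is deterministic. Using the last two displays, (12), and $\|\Delta_i-v_i\|^2\ge\frac12\|\Delta_i\|^2-\|v_i\|^2$, we obtain
$$\Big(1+\frac2i\Big)\mathbb E\|\varepsilon_i\|^2+\frac14\mathbb E\|\Delta_i\|^2\le\mathbb E\|\varepsilon_{i-1}\|^2+\|v_i\|^2+6\eta^2\nu^2 .$$

**Final bound.** Multiply by $\omega_i=\min\{i,i_0\}$ and sum. The terms in $\varepsilon_i$ telescope, since $\varepsilon_0=0$ and $\omega_{i+1}\le(1+2/i)\omega_i$. By (14),
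$$\sum_i\omega_i\,\mathbb E\|\Delta_i\|^2\le24\big(D^2+\eta^2\nu^2ni_0\big).$$
Adding the bound on $\mathbb E\|p_i-w_i\|^2$ from (12) gives $\mathbb E\,\mathcal E(i_0)\le35(D^2+\eta^2\nu^2ni_0)$. ∎
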